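Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# PIECEWISE CONTINUITY OF THE TIME-OPTIMAL CONTROL BETWEEN TWO POINTS FOR A TYPICAL C¹ SYSTEM

This note concerns an assumption made in V. G. Boltyanskii's proof ⁽¹⁾ of the maximum principle. That proof admits any topological space $U$ of control values and needs only one continuous derivative in the state, but it assumes the optimal control to be piecewise continuous. We ask whether a typical system of this class has such an optimal control. We take $U$ compact metric with at least two points, fix the two endpoints, and disregard systems that cannot reach the target; "typical" refers to Baire category in the $C^1$ topology.

In every dimension the answer depends on $U$ alone: **it is affirmative if and only if the isolated points of $U$ are dense in $U$** (Theorem 2). For finite $U$, the optimal controls of an open dense set of systems have finitely many switchings; thus singular arcs, sliding regimes and chattering are all removed by a $C^1$-small perturbation. If $U$ is an interval or a ball, the typical optimal control still exists, is unique and has one-sided limits, but it jumps on a dense set of instants. In the $C^2$ topology the assertion for finite $U$ is false (Theorem 3).

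Earlier work deals mainly with smooth systems $\dot x=f_0+uf_1$, $|u|\le1$. An optimal control may switch infinitely often ⁽²⁾, and may even be an arbitrary measurable function ⁽³⁾. In the $C^\infty$ topology the number of arcs is generically finite in the plane ⁽⁴⁾, whereas chattering extremals are stable in high dimension ⁽⁵⁾; see the discussion in ⁽⁶⁾. The strongest published theorem I know for arbitrary dimension, due to Boarotto and Sigalotti ⁽⁷⁾, says that the optimal controls of a generic such system are smooth outside a countable set. It uses a finer topology and covers all endpoints at once, so neither it nor Theorem 2 contains the other. Generic existence without convexity ⁽⁸⁾ and the generic bang-bang property ⁽⁹⁾ have been obtained by perturbing the cost, but only with measurable controls. Controls of bounded variation are known to be nearly optimal under controllability assumptions ⁽¹⁰⁾. Our main step (Lemma 4) makes the best control with a given large number of switchings *exactly* optimal for a nearby system.

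Let $X=\mathbb R^n$, and fix points $x_0\ne x_1$ in $X$. Let $\mathcal F$ be the Banach space of maps $f:X\times U\to X$ for which $f$ and $\partial f/\partial x$ are continuous and bounded, with norm $\sup|f|+\sup|\partial f/\partial x|$. A property is **typical** if it holds on a countable intersection of open dense subsets. Write $f_v=f(\cdot,v)$. A **relaxed control** of duration $T$ is a measurable family $\mu_t$, $0\le t\le T$, of probability measures on $U$; ordinary controls correspond to Dirac measures. The trajectory and the adjoint equation are given by

$$\dot x=\int f_v(x)\,\mu_t(dv),\quad x(0)=x_0;\qquad \dot\psi=-\psi\int Df_v(x)\,\mu_t(dv).\tag{1}$$

Put $h_v=\psi f_v(x)$ and $\omega_{vw}=\psi[f_v,f_w](x)$, where $[f_v,f_w]=Df_w\,f_v-Df_v\,f_w$. Then

$$\dot h_w=\int\omega_{vw}\,\mu_t(dv).\tag{2}$$

We extend $x,\psi,h,\omega$ as constants for $t>T$.

We use the following standard facts ⁽¹¹⁾. Relaxed controls of bounded duration form a compact set under weak convergence of the measures $dt\,\mu_t(dv)$, and piecewise constant controls are dense in it. Solutions of (1) depend continuously on $f$ and $\mu$; for finitely many smooth fields so do all spatial derivatives of the flow. Hence the least duration $T(f)$ of a relaxed control leading to $x_1$ is attained when it is finite. An optimal relaxed control satisfies the **maximum condition**: for some nonzero solution $\psi$ of (1), almost every $\mu_t$ is concentrated on the maximizers of $v\mapsto h_v(t)$, and the maximum is a nonnegative constant.

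A **step control** consists of *arcs* $[\tau_{k-1},\tau_k]$ of lengths $d_k\ge0$, on which it takes values (*letters*) $v_k$, $k=1,\dots,N$. The sequence of letters is its *word*. Put $z_k=x(\tau_k)$, and let $E_v$ be the union of the closed arcs with letter $v$. The *rank* of the control is the rank of the map $d\mapsto z_N(d)$ at $d=(d_1,\dots,d_N)$. The control is *reduced* if all $d_k>0$ and neighbouring letters differ. A reduced control is **regular** if, for some solution $\psi$ of (1),

$$h_v=1\ \text{on }E_v,\qquad h_v<1\ \text{on }[0,T]\setminus E_v,\qquad \omega_{v_kv_{k+1}}(\tau_k)>0\quad(1\le k<N).\tag{3}$$

**Lemma 1.** *Let $u$ be regular for $f$, with covector $\psi$, and let $V_k$ be sufficiently small closed balls about its letters $v_k$. Suppose that $f^\nu\to f$, that $\mu^\nu\to u$, and that $\mu^\nu$ satisfies the maximum condition for $f^\nu$ with covectors $\psi^\nu\to\psi$. Then for large $\nu$ the domain of $\mu^\nu$ is divided by instants $\tau_k^\nu\to\tau_k$ so that $\mu^\nu_t(V_k)=1$ almost everywhere on $(\tau^\nu_{k-1},\tau^\nu_k)$.*

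Proof. Fix a small $b>0$. For large $\nu$, by (3) and compactness of $U$, the maximizers lie in $V_k\cup V_{k+1}$ in the window $|t-\tau_k|\le b$ about each switching. Outside these windows they lie in the ball belonging to the current arc. In the $k$-th window, (2) shows that $\dot h^\nu_w-\dot h^\nu_v$ is close to $\omega_{v_kv_{k+1}}(\tau_k)>0$ for all $v\in V_k$, $w\in V_{k+1}$, however $\mu_t^\nu$ is distributed between the two balls. So $\max_{V_{k+1}}h^\nu_w-\max_{V_k}h^\nu_v$ is strictly increasing there and changes sign once. ∎

Until Theorem 1, let $U=\{1,\dots,m\}$, and let the fields $f_i$ be bounded and smooth ($C^\infty$). A relaxed control is now a vector of weights $u_i(t)$, extended by zero for $t>T$. Convergence is given by the distance $\max_{i,t}|\int_0^t(u_i-\bar u_i)\,ds|$. Inserting or deleting arcs of total length $\lambda$ moves a step control by at most $\lambda$. So does a permutation of arcs that displaces none of them by more than $\lambda$.

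We free the right endpoint and the duration, and consider

$$J(u)=T+\varphi(x(T)),\qquad \psi(T)=-d\varphi(x(T)),$$

where $\varphi\ge0$ is smooth. This choice of $\psi$ is understood in Lemmas 2–6. A relaxed minimizer of $J$ exists, and its trajectory is injective, since a loop could be cut out. Every local minimizer with $T>0$ satisfies the maximum condition with this $\psi$ and with $\max_ih_i\equiv1$.

For a fixed word $i_1\dots i_N$ we have

$$\partial J/\partial d_k=1-h_{i_k},\tag{4}$$

where $h_{i_k}$ is taken on the $k$-th arc, on which it is constant. Next, let two adjacent arcs have letters $i,j$ and lengths $a,b$. Transfer the $j$-arc gradually to the other side of the $i$-arc. Formulas (4) and (2) give

$$J(\dots ji\dots)-J(\dots ij\dots)=ab\,\bar\omega_{ij},\tag{5}$$

where $\bar\omega_{ij}$ is an average of $\omega_{ij}$ over the $i$-arcs of the intermediate controls.

**Lemma 2.** *A regular control $u$ that strictly locally minimizes $J(d)$ for its own word is a strict local minimizer of $J$ among relaxed controls.*

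Proof. Choose $b<\frac13\min d_k$ so small that $\omega_{i_ki_{k+1}}>0$ on $[\tau_k-3b,\tau_k+3b]$ for all controls within $3b$ of $u$. Cut a step control $\bar u$ close to $u$ into pieces at its switchings and at the instants $\tau_k\pm b$. Give a piece the label $k$ if its letter is $i_k$ and it lies in $[\tau_{k-1}-b,\tau_k+b]$.

The total length of the unlabelled pieces tends to zero as $\bar u\to u$. On such a piece with letter $i$ we have $h_i<1$, and this persists while these pieces are shrunk to zero. By (4), deleting them does not increase $J$. Now sort the other pieces by their labels, interchanging neighbours that stand in the wrong order. Only labels $k+1,k$ near $\tau_k$ are interchanged, so $J$ does not increase, by (5). The result has the word of $u$ and nearly the same lengths. Hence $J(\bar u)\ge J(u)$, and by density this holds for all nearby relaxed controls.

A nearby control giving equality is itself a local minimizer. By Lemma 1 it has the word of $u$, and so it equals $u$. ∎

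We now suppose that:

**(A)** *$J$ has a unique relaxed minimizer $u^*$, of positive duration, and $h_i^*(t)=1$ only when $t$ belongs to the support of $u_i^*(t)\,dt$.*

No regularity of $u^*$ is assumed. Let $u^\nu$ minimize $J$ among step controls with at most $\nu$ arcs, and write it in reduced form. Then $J(u^\nu)\to J(u^*)$, and therefore $u^\nu\to u^*$. The trajectory $x^\nu$ is injective, because cutting out a loop adds no arcs. Minimality in $d$ shows that $h^\nu_i=1$ on $E^\nu_i$ and that the Hessian $J''(d)$ is nonnegative.

**Lemma 3.** *Suppose that, along a subsequence, an $i$-arc of $u^\nu$ precedes a $j$-arc, and that these arcs contain instants tending to a common limit $t_0$. Then $\omega^*_{ij}(t_0)\ge0$.*

The two arcs need not be adjacent.

Proof. Suppose $\omega=\omega^*_{ij}(t_0)<0$. Let $P_{s,t}$ be the flow of a control, put $\Phi_t=\varphi\circ P_{t,T}$, and let fields act on functions by differentiation. If $s\le t$ lie in arcs $k\le l$ of a step control, then

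$$\frac{\partial^2J}{\partial d_k\,\partial d_l}=f_{i_k}\big((f_{i_l}\Phi_t)\circ P_{s,t}\big)(x(s)).$$

As the control tends to $u^*$ and $s,t\to t_0$, this tends to $B_{i_ki_l}$, uniformly in the number of arcs, where $B_{ij}=f_if_j\Phi^*_{t_0}(x^*(t_0))$. Since $d\Phi_t=-\psi(t)$ along the trajectory, $B_{ji}-B_{ij}=\omega$.

Take four successive groups of arcs with letters $i,j,i,j$. Let a vector $e$ vanish outside the groups, have constant sign on each, and have sums $-1,1,1,-1$ over them. The limiting quadratic form takes on $e$ the value $2(B_{ji}-B_{ij})=2\omega$. The letters $j,i,j,i$ with sums $-1,-1,1,1$ give the same value. So there is an open interval $\Delta\ni t_0$ such that, in both cases,

$$J''(e,e)\le\omega<0\tag{6}$$

whenever the control is close enough to $u^*$ and all the arcs involved meet $\Delta$. In particular, for large $\nu$ neither pattern occurs in $\Delta$ for $u^\nu$.

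We have $h_i^*(t_0)=h_j^*(t_0)=1$. By (A), each of the measures $u_i^*dt$, $u_j^*dt$ charges every left neighbourhood of $t_0$ or every right neighbourhood. If they did so on the same side, we could find four successive disjoint open intervals in $\Delta$ charged by $i,j,i,j$. This pattern would then occur in $u^\nu$. If $j$ is on the left and $i$ on the right, the two given arcs complete a pattern $j,i,j,i$ in $u^\nu$. So $i$ is on the left and $j$ on the right.

Choose $\delta$ with $[t_0-\delta,t_0+\delta]\subset\Delta$. Cut $u^\nu$ at $t_0$ and $t_0\pm\delta$, and insert at $t_0$ two arcs of length zero with letters $j,i$. Put $e_k=1$ on these two arcs. On the $i$-arcs in $[t_0-\delta,t_0]$ take $e_k$ proportional to $d_k$, with sum $-1$; do the same on the $j$-arcs in $[t_0,t_0+\delta]$. The total lengths of these two groups stay bounded away from zero. Hence $d+\lambda e$ is admissible and satisfies (6) for $0\le\lambda\le\lambda_0$, with $\lambda_0>0$ independent of $\nu$. By (4), the derivative of $J$ at $\lambda=0$ is $2-h_i^\nu(t_0)-h_j^\nu(t_0)\to0$. Consequently

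$$J(d+\lambda_0e)\le J(u^\nu)+o(1)+\tfrac12\omega\lambda_0^2<J(u^*)$$

for large $\nu$, which is impossible. ∎

For a reduced control $u$ put $\Gamma_i=x(E_i)$ and $r_i(y)=\min\{1,\operatorname{dist}(y,\Gamma_i)\}$, with $r_i=1$ if $\Gamma_i$ is empty.

**Lemma 4.** *Assume (A). For every $\varepsilon>0$ and all large $\nu$, the control $u=u^\nu$ satisfies*

$$h_i(t)-1\le\varepsilon\,r_i(x(t))\quad\text{for all }i\text{ and }t\in[0,T],\tag{7}$$

$$J(\bar u)+\varepsilon\int\sum_i\bar u_i(t)\,r_i(\bar x(t))\,dt\ \ge\ J(u)\quad\text{for every relaxed }\bar u.\tag{8}$$

Proof. Below, $o(1)$ refers to $\nu\to\infty$ and is uniform in the instants involved. The constants $C$ do not depend on $\nu$. Since $x^*$ is injective, instants of its domain at which its values differ by $o(1)$ themselves differ by $o(1)$. Also,

$$\psi^*(t)\,\dot x^\nu(s)=1+o(1)\quad\text{if }s-t=o(1).\tag{9}$$

Suppose (7) fails along a subsequence, at instants $t$. As $h_i^\nu\le1+o(1)$, we have $r=r_i(x^\nu(t))=o(1)$. Let $x^\nu(s)$, $s\in E_i^\nu$, be a nearest point of $\Gamma_i$. Then $s-t=o(1)$, and $|s-t|\le Cr$ by (9). Between $s$ and $t$ we have $\dot h_i^\nu=\omega^\nu_{ji}$, where $j$ is the current letter. By Lemma 3 this is at most $o(1)$ if $s<t$, and at least $-o(1)$ if $s>t$. Hence $h_i^\nu(t)-1\le o(1)\,r$, a contradiction.

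Suppose (8) fails along a subsequence. By density we may take for $\bar u=\bar u^\nu$ a step control. Since $J(\bar u)<J(u^\nu)$, we have $\bar u\to u^*$. Cut its arcs into short pieces $P$. For a piece with letter $i$ choose $t_P\in P$ and put $r_P=r_i(\bar x(t_P))+M|P|$, where $M$ bounds the fields. If the pieces are short enough, then $R=\sum|P|\,r_P>0$ satisfies

$$J(\bar u)+\varepsilon R<J(u^\nu).\tag{10}$$

In particular $R\to0$. We shall turn $\bar u$ into a control with at most $\nu$ arcs while increasing $J$ by at most $o(R)$. This will contradict (10).

Let $\kappa$ be the supremum of $\max(h_i-1,0)$ over all letters, all instants, and all controls within $R^{3/4}$ of $\bar u$. Then $\kappa\to0$. Put $\theta=\max(R^{1/4},\kappa^{1/2})$, and call $P$ *bad* if $r_P>\theta$ and *good* otherwise. The total length $\beta$ of the bad pieces is at most $R/\theta\le R^{3/4}$. By (4), deleting them increases $J$ by at most $\kappa\beta\le\kappa^{1/2}R=o(R)$.

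For each good piece $P$ choose an arc $k_P$ of $u^\nu$ with the same letter, and an instant $\pi_P$ in that arc, such that $|\bar x(t)-x^\nu(\pi_P)|\le r_P$ on $P$. Here $\bar x$ and the positions of the pieces are those before the deletion. As $\theta\to0$, we have $t-\pi_P=o(1)$ on $P$.

Call two good pieces *inverted* if $P$ precedes $Q$ but $k_P>k_Q$. Let $t\in P$ and $t'\in Q$. Then $t\le t'$ and $\pi_Q\le\pi_P$, so these four instants differ by $o(1)$. Put $p=\psi^*(t)$. On the good pieces in $[t,t']$ we have $p\,\dot{\bar x}=1+o(1)$, while $p\,(x^\nu(\pi_Q)-x^\nu(\pi_P))\le0$ by (9). Denoting by $\beta(t,t')$ the length of the bad part of $[t,t']$, we obtain

$$\tfrac12(t'-t)-C\beta(t,t')\le p\,(\bar x(t')-\bar x(t))\le C(r_P+r_Q).$$

So, with a larger $C$, the difference $\ell=t'-t$ is at most one of the numbers $Cr_P$, $Cr_Q$, $C\beta(t,t')$. The pairs $(t,t')$ of each of the first two kinds fill an area at most $CR$. For the third kind $\ell\le C\beta$. Since $\int\beta(t,t+\ell)\,dt=\ell\beta$, Chebyshev's inequality shows that for each $\ell$ the admissible $t$ have measure at most $C\beta$. Thus

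$$\sum_{P,Q\ \text{inverted}}|P|\,|Q|\le2CR+C^2\beta^2=O(R).\tag{11}$$

After deleting the bad pieces, sort the good ones by the labels $k_P$, interchanging inverted neighbours. Each inverted pair is interchanged exactly once. Every piece is displaced by $o(1)$, so all the intermediate controls tend to $u^*$. An interchange puts two letters into the order in which they occur in $u^\nu$, at instants $o(1)$ apart. By (5) and Lemma 3, it increases $J$ by at most $o(1)|P||Q|$. By (11) the total increase is at most $o(R)$. Merging pieces with equal labels leaves at most $\nu$ arcs. ∎

The penalty in (8) amounts to a change of speed. Indeed, replacing $f_i$ by $f_i^\rho=f_i/(1+\rho_i)$, where $|\rho_i|<\frac12$, only reparametrizes the relaxed trajectories. In terms of the old controls and the old time, the new functional is

$$J(u)+\int\sum_iu_i\,\rho_i(x)\,dt.\tag{12}$$

But the $r_i$ are merely Lipschitz, and we need smooth fields and regular switchings. Call a step control **rigid** if it is regular, is the only relaxed minimizer of $J$, and has positive definite Hessian $J''(d)$.

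**Lemma 5.** *Let $u$ be a reduced control with injective trajectory that locally minimizes $J(d)$ and satisfies (7) and (8). Let $M\ge1$ bound $|f_i|$ and $|\psi|$. There is $C=C(M,n)$ such that, if $C\varepsilon<\frac12$, then $u$ is rigid for a system $f^\rho$ with smooth $\rho_i$, $\|\rho_i\|_{C^1}\le C\varepsilon$, and terminal cost $\varphi+|x-z_N|^2$. The points $z_k$, the two velocities at each switching, and the rank of $u$ are unchanged.*

Proof. Fix a smooth function $\chi\ge0$ supported in the unit ball and equal to $1$ near $0$. For $1\le k<N$ put

$$s_k(x)=\psi(\tau_k)(x-z_k),\qquad q_k=\varepsilon M\,\chi\Big(\frac{x-z_k}{a}\Big)s_k^2,$$

$$W=\sum_kq_k\mathbf 1_{\{s_k<0\}},\qquad \rho_i^0=\sum_{k:\,i_k=i}f_iq_k,\qquad \sigma_i=\rho_i^0-f_iW.$$

By (4), $f_{i_k}s_k=f_{i_{k+1}}s_k=1$ at $z_k$. Take $a$ so small that the closed balls of radius $a$ about the switching points are disjoint and avoid $x_0,z_N$. We also require that the $k$-th ball meet only arcs $k$ and $k+1$, and that in it $s_k(x(t))$ have the sign of $t-\tau_k$.

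The function $W\ge0$ is of class $C^{1,1}$. The function $\sigma_i$ vanishes on $\Gamma_i$, and also in a neighbourhood of each point of $\Gamma_i$ other than a switching point. The first derivatives of $q_k$ are $O(\varepsilon a)$ and the second are $O(\varepsilon)$. So for small $a$ the norms $\|\rho_i^0\|_{C^1}$, $\sup|\sigma_i|$ and the Lipschitz constant of $\sigma_i$ are at most $C_1\varepsilon$, with $C_1=C_1(M,n)$. In particular,

$$\sigma_i\ge-C_1\varepsilon\,r_i.\tag{13}$$

By mollification choose smooth 1-Lipschitz functions $r_i^\delta$ that vanish near $\Gamma_i$ and satisfy $\max(r_i-\delta,0)\le r_i^\delta\le1$. Put $\rho_i'=\rho_i^0+(C_1+2)\varepsilon r_i^\delta$. Near interior points of $i$-arcs we have $\rho'_i=f_iW$. Consequently $\psi'=\psi+dW$ satisfies $\psi'f_i=1+\rho_i'$ and $\dot\psi'=-\psi'Df_i+d\rho_i'$ on these arcs. After reparametrization, this is the adjoint equation of $f^{\rho'}$. The corresponding functions $h_i'$ satisfy

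$$(1+\rho_i')(h_i'-1)=h_i-1-\sigma_i-(C_1+2)\varepsilon r_i^\delta.\tag{14}$$

The right side vanishes on $E_i$. If $t\notin E_i$ tends to a switching instant $\tau_k\in E_i$, then $\sigma_i(x(t))=(2+o(1))\varepsilon M|t-\tau_k|$, whereas $h_i-1\le\varepsilon M|t-\tau_k|$ by (7). So (14) is at most $-\frac12\varepsilon M\operatorname{dist}(t,E_i)$ in a neighbourhood of $E_i$ independent of $\delta$. Outside that neighbourhood $r_i(x(t))$ has a positive lower bound. There, by (7) and (13), expression (14) is at most $-\varepsilon r_i+(C_1+2)\varepsilon\delta$. Fix $\delta$ so small that this is negative. In view of (2), all the conditions (3) now hold.

The integral of $\rho'_{i_k}$ over the $k$-th arc of $u$ is zero, so the arcs keep their lengths. For nearby lengths $d$, measured in the old time, the new cost is

$$J(d)+\varepsilon M\sum_{k<N}s_k(z_k(d))^2+|z_N(d)-z_N|^2.$$

The matrix $\partial s_k(z_k(d))/\partial d_l$, $k,l<N$, is triangular with unit diagonal, and $\partial z_N/\partial d_N\ne0$. So the Hessian is positive definite. Passing to the new time is a local diffeomorphism in $d$, which preserves this property and the rank. By Lemma 2, $u$ is the only minimizer of the new cost in some neighbourhood $\mathcal N$.

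Finally put $\rho_i=\rho_i'+(C_1+2)\varepsilon r_i^{\delta'}$. The added term is nonnegative and vanishes near $\Gamma_i$. Hence everything just proved remains true, with the same $\mathcal N$, for all $\delta'>0$. By (8), (13) and $W(x_0)=0\le W$, a control $\bar u$ of duration $\bar T$ now costs at least

$$J(u)+\varepsilon\int\sum_i\bar u_i\,r_i(\bar x)\,dt+|\bar x(\bar T)-z_N|^2-(C_1+2)\varepsilon\delta'\bar T,$$

while $u$ costs $J(u)$. The minimizers have bounded durations. Any limit $\bar u$ of minimizers as $\delta'\to0$ therefore ends at $z_N$ and uses each letter $i$ only on $\Gamma_i$.

Away from the switching points, such a trajectory follows the arcs of $u$ with their own letters. It spends no time at a switching point $z_k$: almost everywhere on the set $\{\bar x=z_k\}$ we would have both $\dot{\bar x}=0$ and $\psi(\tau_k)\dot{\bar x}=1$. Hence $\bar u=u$. For small $\delta'$ all the minimizers thus lie in $\mathcal N$ and coincide with $u$. ∎

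Call a switching **proper** if $f_{i_k}(z_k)\ne f_{i_{k+1}}(z_k)$.

**Lemma 6.** *If a rigid control has at least $n-1$ proper switchings, then a smooth, arbitrarily $C^2$-small change of the fields gives it rank $n$ while preserving its trajectory and its rigidity.*

Proof. Let $S_k$ be the span of the vectors $\partial z_k/\partial d_l$, $l\le k$. Then $\dim S_1=1$, and $\dim S_{k+1}$ is the dimension of $S_k+\mathbb Rf_{i_{k+1}}(z_k)$. We treat the proper switchings in order, making the dimension increase at each until it reaches $n$.

Suppose the $k$-th switching is proper and $f_{i_{k+1}}(z_k)\in S_k\ne X$. Take coordinates centred at an interior point of the $k$-th arc in which $f_{i_k}$ is a constant vector $v$. Transport $S_k$ and $f_{i_{k+1}}(z_k)$ back to this point, obtaining $S$ and $w$. We have $v\ne w$ and $\psi v=\psi w=1$, so $v,w\in S$ are independent. Choose $e\notin S$ with $\psi e=0$, and a linear form $\ell$ with $\ell(v)=\ell(e)=0$, $\ell(w)=1$.

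Add to $f_{i_k}$ the field $\lambda\chi(x/a)\ell(x)e$, with $a$ so small that its support misses the rest of the trajectory. This field vanishes on the trajectory and leaves $\psi$ unchanged. It replaces $S$ by its image under $\xi\mapsto\xi+\lambda'\ell(\xi)e$, where $\lambda'$ is a positive multiple of $\lambda$. For $\lambda\neq0$ this image does not contain $w$, because $w-\lambda'e\notin S$.

Conditions (3) are unaffected. For small $\lambda$, the lengths of $u$ remain a critical point of $J(d)$, and the Hessian is positive definite on a fixed neighbourhood of them. The relaxed minimizers tend to $u$ as $\lambda\to0$. By Lemma 1 they have the word of $u$, so they equal $u$. ∎

We return to an arbitrary compact metric space $U$ with at least two points. Let $I$ be the set of its isolated points.

**Theorem 1.** *Let $f\in\mathcal F$, $T(f)<\infty$ and $0<\eta<1$. There is $g\in\mathcal F$, with $\|g-f\|<\eta$ and $T(g)<T(f)+\eta$, whose only optimal relaxed control is a regular step control of rank $n$. Each of its arcs has its letter in $I$ or is shorter than $\eta$. If $I$ is dense in $U$, all its letters lie in $I$.*

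Proof. All the trajectories of duration at most $T(f)+1$ that occur below stay in a fixed closed ball $B$. It suffices to approximate $f$ on a larger ball and to join the result to $f$ by a cutoff. It also suffices to obtain the assertion for targets $z$ arbitrarily near $x_1$. Indeed, we may then transport $g$ by $\Theta(x)=x+\chi_1(x)(x_1-z)$, where $\chi_1$ is a fixed cutoff equal to $1$ near $x_1$ and to $0$ near $x_0$. The difference $\Theta_*g-f=\Theta_*(g-f)+(\Theta_*f-f)$ is small in $\mathcal F$. Each of the following changes of the fields can be made as small as we wish.

Put $O=U\setminus\bar I$. The set $I\cup O$ is dense, so some step control with letters in it, of duration $T(f)$, ends near $x_1$. Include these letters in a fine net $v_1,\dots,v_m\in I\cup O$ of $U$, with $m\ge2$. Approximate the $f_{v_i}$ by smooth bounded fields $f_i$.

We may arrange that the vectors $(\operatorname{ad}f_1)^kf_2$, $0\le k<n$, are independent at $x_0$. Their determinant is a polynomial in the jets, and it is nonzero for $f_1=\partial_1$, $f_2=\sum_k(x^1-x_0^1)^{k-1}\partial_k$. Adding small constant vectors and using Sard's theorem, we may also arrange that the set $Z$ of points of $B$ at which two of the fields coincide is finite.

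Let $Y$ be the set reached from $Z\cup\{x_0\}$ with at most $n-1$ arcs in time at most $T(f)+1$. It is compact and has measure zero. Krener's theorem ⁽¹²⁾ states that if smooth fields and their iterated brackets span $X$ at a point, then step controls of arbitrarily small duration reach from it a set with nonempty interior. Following these controls by the one chosen above, we reach a point $y\notin Y$ near $x_1$ in time less than $T(f)+\eta$.

Take a small closed ball $D$ about $y$, disjoint from $Y$. Put $\varphi=K|x-y|^2$, with $K$ so large that $\varphi>T(f)+1$ outside $D$. For all fields sufficiently close to the $f_i$ we have $\min J<T(f)+\eta$. Moreover, every reduced control with $J\le T(f)+1$ ends in $D$ and has at least $n-1$ proper switchings. Otherwise its part after the last improper switching (the whole control, if there is none) would have at most $n-1$ arcs, and a passage to the limit would give a point of $Y\cap D$.

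We next secure (A). Choose $m$-tuples $\zeta^l$ of smooth compactly supported functions, with $\|\zeta^l\|_{C^l}\le1$, whose span is dense in $C_0(X)^m$. For $\rho=\sum c_l\zeta^l$, the minimum of (12) is a bounded concave function of $c$ on a small ball in $\ell^1$, and is therefore continuous. By Mazur's theorem ⁽¹³⁾, a continuous concave function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set.

At such a point $c$, all the minimizers give the same values to the integrals $\int\sum_iu_i\zeta_i^l(x)\,dt$, since these are the partial derivatives of the minimum. So they have the same image measures $x_*(u_i\,dt)$. The sum of these measures determines the simple arc traced from $x_0$ and its parametrization; the individual measures then determine the $u_i$. Thus, after replacing the fields by $f_i^\rho$, the minimizer $u^*$ is unique. Its duration is positive, since $x_0\notin D$.

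Now divide $f_i$ once more by $1+\rho_i$, where $\rho_i\ge0$ is small and smooth and vanishes exactly on the image under $x^*$ of the support of $u_i^*dt$. The control $u^*$ remains the unique minimizer. Its covector is unchanged, because $d\rho_i=0$ wherever $\rho_i=0$. Outside the support of $u_i^*dt$ we now have $h_i^*<1$. This is (A).

The covectors $\psi^\nu$ are uniformly bounded, so the constant in Lemma 5 does not depend on $\nu$. Choose $\varepsilon$ small and then $\nu$ large. Lemmas 4, 5 and 6 give nearby fields, still denoted by $f_i$, with a rigid control of rank $n$. It ends at a point $z\in D$ and has duration less than $T(f)+\eta$.

For each $v_i\in O$ add to the net a new nearby point $v_{i'}\in O$, and put $f_{i'}=f_i$. Cut the $i$-arcs into parts shorter than $\eta$, marked alternately $i$ and $i'$. The resulting control still minimizes $J$ and has rank $n$. It satisfies (7) and (8) for every $\varepsilon>0$. By Lemma 5 it is rigid for some nearby fields $g_i$.

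Finally, take a continuous partition of unity $\lambda_i$ on $U$, with supports of small diameter and with $\lambda_i(v_i)=1$. For a small $\gamma>0$ put

$$g(x,v)=\big(1-\gamma\min_i\operatorname{dist}(v,v_i)\big)\sum_i\lambda_i(v)\,g_i(x).$$

Every relaxed trajectory of $g$ is a relaxed trajectory of the $g_i$ traversed no faster. It takes strictly longer unless the control is concentrated on the net. So our control is the only time-optimal one leading to $z$. For $v$ outside the net we have $h_v<1$, so the control is still regular. ∎

**Theorem 2.** *Let $U$ be a compact metric space with at least two points, and let $x_0\ne x_1$ in $\mathbb R^n$ be fixed.*

*(a) For a typical $f\in\mathcal F$, either $T(f)=\infty$ or the following holds. The optimal relaxed control is unique, and it is an ordinary control with one-sided limits at every instant. On any interval where it is continuous, it is constant and equal to an isolated point of $U$. Moreover, $T(f)$ is the infimum of the durations of the step controls leading to $x_1$.*

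*(b) If the isolated points are dense in $U$, there is an open dense subset of $\mathcal F$ on which either $T(f)=\infty$ or every optimal relaxed control is a step control.*

*(c) If they are not dense, there is a nonempty open subset of $\mathcal F$ on which $T(f)<\infty$ and on which, typically, the minimum-time problem has no solution in the class of piecewise continuous controls. If $U$ has no isolated points, this nonexistence is typical in all of $\mathcal F$.*

Proof. Let $g$ be given by Theorem 1, with control $u$ and covector $\psi$, and let $f^\nu\to g$ in $\mathcal F$. Since the rank is $n$, the implicit function theorem gives step controls with the word of $u$ that lead $f^\nu$ to $x_1$, with durations tending to $T(g)$. By compactness and the uniqueness of $u$, we have $T(f^\nu)\to T(g)$, and any optimal relaxed controls $\mu^\nu$ of $f^\nu$ tend to $u$.

Normalize their covectors to unit length at the final instant, and let $\bar\psi\ne0$ be the limit of a subsequence. The maximum condition passes to the limit, with some constant value $c\ge0$. Hence

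$$\bar\psi(T)\,\frac{\partial z_N}{\partial d_k}=c=c\,\psi(T)\,\frac{\partial z_N}{\partial d_k},\qquad k=1,\dots,N.$$

These vectors span $X$, so $\bar\psi=c\psi$ and $c>0$. Thus Lemma 1 applies. It follows that every $f$ in some neighbourhood of $g$ has the following properties.

1. Some step control leads to $x_1$ in time less than $T(f)+\eta$.
2. There are instants $\tau_k$ and closed sets $V_k$ of diameter less than $\eta$, with $V_k\cap V_{k+1}=\varnothing$, such that each optimal relaxed control is concentrated on $V_k$ almost everywhere on $(\tau'_{k-1},\tau'_k)$. Here $0=\tau_0'<\dots<\tau_N'=T(f)$ may depend on the control, and $\sum|\tau_k'-\tau_k|<\eta$.
3. For each $k$, either $V_k$ consists of one isolated point or $\tau_k'-\tau'_{k-1}<\eta$. If $I$ is dense, the first alternative always holds.

Let $\mathcal G_\eta$ be the interior of the set of those $f$ for which $T(f)=\infty$ or properties 1–3 hold. By Theorem 1 it is dense. This proves (b).

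Let $f$ belong to all the sets $\mathcal G_{1/l}$, $l\ge2$, and let $T(f)<\infty$. By property 2, almost every measure of an optimal relaxed control is a Dirac measure. The resulting ordinary control is, after a change on a null set, a uniform limit of right-continuous step functions. So it has one-sided limits everywhere. Two optimal controls differ by less than $\eta$ outside a set of measure $2\eta$, for arbitrarily small $\eta$, and hence coincide.

The optimal control jumps at each interior $\tau_k'$, because $V_k$ and $V_{k+1}$ are closed and disjoint. An open interval of continuity therefore lies in a single $(\tau'_{k-1},\tau_k')$. Taking $\eta$ less than its length and using property 3, we find that the control there is constant and isolated. With property 1, this proves (a).

For such $f$, a control optimal among the piecewise continuous ones has duration $T(f)$. By (a) it is a step control with isolated letters. This is impossible if $I$ is empty.

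In general, if $\bar I\ne U$, take a continuous function $\alpha:U\to[0,1]$ with maximum $1$ that vanishes on $I$. The system $f^0(x,v)=\alpha(v)(x_1-x_0)$ has $T(f^0)=1$. Theorem 1 and the first paragraph of this proof give a nonempty open set near $f^0$ on which $T(f)<2$ and $|f(x,v)|<\frac12|x_1-x_0|$ for $v\in I$. On this set no control with isolated letters reaches $x_1$ in time $T(f)$. This proves (c). ∎

The system $\dot x=f_0(x)+uf_1(x)$, $|u|\le1$, is the relaxation of the pair of fields $f_0\pm f_1$. So part (b) gives, in every dimension: *for an open dense set of pairs $(f_0,f_1)$ of bounded $C^1$ fields with bounded derivatives, every time-optimal control from $x_0$ to $x_1$ is bang-bang with finitely many switchings.*

The degree of smoothness adopted in ⁽¹⁾ is essential here. With one more derivative, even generic existence is lost.

**Theorem 3.** *Let $n=2$, $U=\{-1,1\}$, $x=(\xi,y)$, $x_0=(0,0)$, $x_1=(1,0)$, and $f(x,u)=(1,u)/(1+y^2)$. For every system sufficiently $C^2$-close to $f$, some step control leads to $x_1$, but the minimum-time problem has no solution, either among measurable or among piecewise continuous controls with values in $U$.*

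Proof. We have $\dot\xi\le1$, with equality only when $y=0$. So the only optimal relaxed trajectory of $f$ is the segment $y=0$, with equal weights on the two letters. Fine zigzags lead to $x_1$ with rank $2$ in times arbitrarily near $1$, and each of them persists under small perturbations.

Suppose systems $f^\nu\to f$ in $C^2$ have solutions $u^\nu$ in either class. By the preceding paragraph, their trajectories tend to the segment and $u^\nu\to0$ weakly. The maximum condition holds in both classes ⁽¹⁾, ⁽¹¹⁾, and it forces the normalized covectors to tend to $(1,0)$.

Put $\sigma=h^\nu_1-h^\nu_{-1}$, so that $u^\nu\sigma\ge0$. For the unperturbed system $[f_{-1},f_1]=(4y(1+y^2)^{-3},0)$. Differentiating $\sigma$ twice therefore gives $\ddot\sigma=4u^\nu+o(1)$ almost everywhere. For large $\nu$ it follows that $\sigma\ddot\sigma\ge0$, so $\sigma^2$ is convex and its zero set is connected. Since $\ddot\sigma\ne0$ almost everywhere, that set contains at most one point. Thus $u^\nu$ switches at most once, which is incompatible with $u^\nu\to0$. ∎

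Several ingredients above come from earlier work. Lemmas 1 and 2 are versions of known stability and sufficiency theorems for bang-bang extremals ⁽¹⁴⁾, ⁽¹⁵⁾. The second variation in the lengths of arcs, used in Lemma 3, goes back to Agrachev and Gamkrelidze ⁽¹⁶⁾. Estimate (11) is akin to the Diaconis–Graham bound for the inversions of a permutation in terms of its total displacement ⁽¹⁷⁾. Lemma 6 uses a perturbation in the manner of Franks ⁽¹⁸⁾, the uniqueness argument in Theorem 1 is of the kind introduced by Mañé ⁽¹⁹⁾, and Theorem 3 expresses the familiar stability of a turnpike ⁽⁴⁾. The model for making a simple orbit optimal by adding a small multiple of the distance to it is Contreras's theorem in ergodic optimization ⁽²⁰⁾.

## REFERENCES CITED

1. V. G. Boltyanskii, *DAN*, **119**, No. 6, 1070 (1958).
2. A. T. Fuller, *J. Electronics Control*, **15**, 63 (1963).
3. H. J. Sussmann, *Rev. Mat. Iberoamericana*, **2**, 307 (1986).
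4. U. Boscain, B. Piccoli, *Optimal Syntheses for Control Systems on 2-D Manifolds*, Springer, 2004.
5. I. Kupka, The ubiquity of Fuller's phenomenon, in *Nonlinear Controllability and Optimal Control*, Dekker, 1990.
6. A. A. Agrachev, *Some open problems*, arXiv:1304.2590.
7. F. Boarotto, M. Sigalotti, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **36**, 327 (2019).
8. A. J. Zaslavski, *SIAM J. Control Optim.*, **39**, 250 (2000).
9. A. Domínguez Corella, G. Wachsmuth, *Stability and genericity of bang-bang controls in affine problems*, arXiv:2307.05418.
10. M. Caponigro, R. Ghezzi, B. Piccoli, E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, arXiv:1303.5796.
11. J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972; R. V. Gamkrelidze, *Principles of Optimal Control Theory*, Plenum, 1978.
12. A. J. Krener, *SIAM J. Control*, **12**, 43 (1974).
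13. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, 1993, Ch. 1.
14. A. A. Agrachev, G. Stefani, P. Zezza, *SIAM J. Control Optim.*, **41**, 991 (2002).
15. L. Poggiolini, *SIAM J. Control Optim.*, **55**, 3779 (2017).
16. A. A. Agrachev, R. V. Gamkrelidze, Symplectic geometry for optimal control, in *Nonlinear Controllability and Optimal Control*, Dekker, 1990.
17. P. Diaconis, R. L. Graham, *J. Roy. Statist. Soc. B*, **39**, 262 (1977).
18. J. Franks, *Trans. Amer. Math. Soc.*, **158**, 301 (1971).
19. R. Mañé, *Nonlinearity*, **9**, 273 (1996).
20. G. Contreras, *Invent. Math.*, **205**, 383 (2016).
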